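\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\dd}{\mathrm d}
\newcommand{\Trel}{T_{\rm rel}}
\newcommand{\Tcold}{T_{\rm cold}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\title{The Price of Constrained Exploration:\\
Reflected Replica Exchange on Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

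\begin{abstract}
Reflected replica exchange confines its Langevin chains to a domain, with the expectation that smaller domains mix faster. We determine its efficiency for mixtures of Gaussians with common covariance $\sigma^2I$ and means in a convex domain $\Omega\subset\R^d$. The cost of a continuous-time scheme is the autocorrelation time of its cold chain, multiplied by its total diffusion and swap rate. We give a formula for the optimal cost in terms of the heat flow of $\mathbf 1_\Omega$. It is exact up to factors polynomial in $d$, the mode separation over $\sigma$, and the inverse smallest weight. Without walls the cost is polynomial. In a ball of diameter $D$, for modes that are within distance $\rho$ of the center and clear of the wall, the worst-case cost is $(1-\rho^2/D^2)^{-d/2}$ up to such factors. Shrinking the domain can therefore slow the sampler exponentially. Every isotropic convex body of large dimension contains a two-mode mixture of cost at least $\exp(cd/\log^2d)$. For a fixed number of narrow modes placed at random well inside a box, the logarithm of the cost has order $\sqrt d$ and an explicit limit law. The exponent for the ball is also a lower bound for every algorithm that queries values and gradients, with Gaussian noise, only inside the domain.
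\end{abstract}

\section{Introduction}

Langevin samplers and their stochastic gradient versions \citep{WT11} move by small steps, so they cross between separated modes very rarely. Replica exchange \citep{SW86} addresses this by running further chains at higher temperatures and letting the chains trade positions. Its Langevin form was analyzed by \citet{Chen19} and adapted to mini-batches by \citet{Deng20}.

Gaussian mixtures with a common covariance are the standard test of such methods. On $\R^d$, simulated tempering samples them in polynomial time \citep{GLR18,Zhou25}. For replica exchange, \citet{WSH09a} proved rapid mixing for two symmetric components, and \citet{LS23} improved their general bound. \citet{DT22} quantified the acceleration of the diffusion for narrow components, with constants that grow exponentially in $d$. More recently, \citet{Son26} obtained gaps polynomial in the temperature for multi-well potentials, and \citet{Rud26} obtained gaps polynomial in $d$ for certain two-component mixtures by adapting the tempering path to the means. In the other direction, tempering is exponentially slow when heating destroys the weight of a mode, as happens for unequal covariances \citep{WSH09b} and for the mean-field Potts model \citep{BR16}.

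A hot chain can spend most of its time far out in the tails. To prevent this, \citet{Zheng24} reflect all chains at the boundary of a domain $\Omega$, building on constrained Langevin methods \citep{BEL18,Lam21}. They call the diffusion r2LD and its stochastic gradient discretization r2SGLD. Their analysis suggests that the mixing rate improves like $1/\diam(\Omega)^2$ as the domain shrinks. They leave the size of the spectral gap open, and they anticipate that the acceleration known for Gaussian mixtures carries over to bounded domains.

We answer this question for convex domains and components of covariance $\sigma^2I$. The acceleration survives in fixed dimension, but in high dimension reflection can destroy it. The reason is as follows. On $\R^d$ all components have the same partition function at every temperature, so heating leaves their weights balanced. At temperature $\tau$, a wall multiplies the weight of a component with mean $m$ by
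\begin{equation}\label{eq:u}
u_\tau(m)=\Prob(m+\sqrt\tau\,G\in\Omega),\qquad G\sim N(0,I_d).
\end{equation}
For interior points of a bounded domain, the ratios of these factors tend to one both as $\tau\to0$ and as $\tau\to\infty$. In between they can be exponentially small, at a temperature where the modes have not yet merged. A wall that the target barely touches can thus cut a mode off from the hot chains.

Our contributions are listed below. Cost is defined in Section~\ref{sec:cost}. It is optimized over all temperatures and swap intensities, and we state it up to polynomial factors.

\smallskip
(1) For every convex domain and every such mixture with means in it, the cost for the cold chain equals an explicit bottleneck quantity built from \eqref{eq:u} and the overlaps of the components (Theorem~\ref{thm:main}). For $\Omega=\R^d$ it is polynomial.

\smallskip
(2) In a ball of diameter $D$, for modes within distance $\rho$ of the center and clear of the wall, the worst-case cost is $(1-\rho^2/D^2)^{-d/2}$. This holds for the cold chain and for the spectral gap (Theorem~\ref{thm:ball}). So $1/\diam(\Omega)^2$ does govern the rate, but it appears in the exponent of a slowdown. A lower bound of the same type holds in every convex body (Theorem~\ref{thm:body}). Randomly placed narrow modes in a box already cost $e^{\Theta(\sqrt d)}$ (Theorem~\ref{thm:box}).

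\smallskip
(3) The same exponent $(1-\rho^2/D^2)^{-d/2}$ bounds from below the number of queries of any sampler that sees values and gradients with Gaussian noise and never queries outside the ball (Theorem~\ref{thm:query}). Momentum, non-reversible swaps and other treatments of the boundary therefore cannot remove the worst-case slowdown.

\begin{remark}
Several tools are borrowed. The comparison of a tempered mixture with a mixture of tempered components, and the reduction to a network of temperatures and modes, come from \citet{GLR18}. Loss of weight under heating is the persistence obstruction of \citet{WSH09b}. Test functions that are sums over replicas appear in \citet{Zheng03}. The second-moment identity in Lemma~\ref{lem:insert} is familiar from annealing \citep{SVV09}. Hiding a mode in a random location is a standard route to query bounds \citep{GLR18,HZ25}. To our knowledge, the effect of a wall on these mixtures, the matching bounds and the resulting exponents are new.
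\end{remark}

\section{Methodology}

This section defines the process, the cost by which we compare schemes, and the temperature ladder used in all upper bounds.

\subsection{Reflected Replica Exchange Langevin Diffusion}

Let $U$ be a potential and let $\sigma^2$ be the target temperature. For $\tau\ge\sigma^2$ put
\[
\pi_\tau(x)=Z(\tau)^{-1}e^{-U(x)/\tau}\mathbf 1_\Omega(x),\qquad
Z(\tau)=\int_\Omega e^{-U/\tau}\,\dd x .
\]
We identify measures with their densities and write $\mu(f)=\int f\,\dd\mu$.

A \emph{scheme} consists of $P\ge1$ temperatures $\sigma^2=\tau_1\le\dots\le\tau_P<\infty$ and swap intensities $r_{kl}\ge0$ for $k<l$. Between swaps, the replicas solve
\[
\dd X^{(k)}_t=-\nabla U(X^{(k)}_t)\,\dd t+\sqrt{2\tau_k}\,\dd W^{(k)}_t
+\mathbf n(X^{(k)}_t)\,\dd\ell^{(k)}_t ,
\]
where the $W^{(k)}$ are independent Brownian motions, $\mathbf n$ is an inward normal and $\ell^{(k)}$ is the boundary local time. Replicas $k$ and $l$ trade positions at rate $r_{kl}s_{kl}$, where
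\[
s_{kl}(x)=1\wedge\exp\big\{(\tau_k^{-1}-\tau_l^{-1})(U(x_k)-U(x_l))\big\}.
\]
The process is reversible for $\Pi=\pi_{\tau_1}\otimes\dots\otimes\pi_{\tau_P}$. The case $P=2$ is r2LD, and $\Omega=\R^d$ gives ordinary replica exchange.

\subsection{The Dirichlet Form and the Cost}\label{sec:cost}

Write $x^{kl}$ for $x$ with entries $k$ and $l$ exchanged. The Dirichlet form is
\[
\cE(F)=\sum_k\tau_k\,\Pi\big(|\nabla_kF|^2\big)
+\frac12\sum_{k<l}r_{kl}\int s_{kl}(x)\big(F(x^{kl})-F(x)\big)^2\,\dd\Pi(x).
\]
With suprema over non-constant, bounded, smooth $F$ of bounded gradient, define
\[
t_{\rm rel}=\sup_F\frac{\Var_\Pi(F)}{\cE(F)},\qquad
t_{\rm cold}=\sup_F\frac{\Var_\Pi\big(\E_\Pi[F\mid x_1]\big)}{\cE(F)}\le t_{\rm rel}.
\]
The first is the inverse spectral gap, so the $\chi^2$-divergence to $\Pi$ decays at least as fast as $e^{-2t/t_{\rm rel}}$. The second is, by the variational formula for the asymptotic variance, the largest integrated autocorrelation time of an observable of the cold chain.

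Raising temperatures and swap intensities speeds up a continuous-time process, but it has to be paid for in a simulation. We therefore charge each scheme its \emph{activity} $A=\sum_k\tau_k/\sigma^2+\sum_{k<l}r_{kl}$ and define the optimal costs
\[
\Trel=\inf_{\rm schemes}A\,t_{\rm rel},\qquad
\Tcold=\inf_{\rm schemes}A\,t_{\rm cold}\le\Trel .
\]
The infima allow tuning with full knowledge of $U$ and $\Omega$. An exponential lower bound on $\Tcold$ means that every scheme of polynomial activity has an exponentially small gap and an exponentially slow cold chain.

\subsection{The Proposed Ladder}\label{sec:ladder}

Given a ceiling $\bar\tau\ge\sigma^2$, let $N=\lfloor d\bar\tau/\sigma^2\rfloor$ and $P=N+1-d$, and set
\begin{equation}\label{eq:ladder}
\tau_k=\frac{\sigma^2N}{N+1-k}\quad(1\le k\le P),\qquad r_{k,k+1}=1,
\end{equation}
with all other intensities zero. The inverse temperatures are equally spaced, $\bar\tau/2\le\tau_P\le\bar\tau$, and $A\le2N^2$. The ladder uses neither the means nor the weights.

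\section{Theoretical Analysis}

We first give the formula for a general convex domain and then evaluate it. The proofs are in the appendices. Unless stated otherwise, the following assumptions are in force.

\begin{assump}\label{as:domain}
The set $\Omega\subset\R^d$, $d\ge2$, is closed and convex with non-empty interior. It may be unbounded.
\end{assump}

\begin{assump}\label{as:mix}
There are $M\ge2$ means $m_j\in\Omega$ and weights $w_j\ge w>0$ with $\sum_jw_j=1$ such that
\[
U(x)=-\sigma^2\log\sum_{j=1}^Mw_je^{-q_j(x)/\sigma^2},\qquad q_j(x)=\tfrac12|x-m_j|^2 .
\]
The number $L\ge\sigma$ satisfies $|m_i-m_j|\le L$ for all $i,j$.
\end{assump}

The target $\pi_{\sigma^2}$ is thus $\sum_jw_jN(m_j,\sigma^2I)$ conditioned on $\Omega$. The \emph{size} of the problem is
\[
n=\frac{dL^2}{w\sigma^2}.
\]
Note that $M\le1/w\le n$. We write $X\lesssim Y$ if $X\le Cn^CY$ for a universal constant $C$, which in particular does not depend on $\Omega$. We say that the mixture \emph{fits} in $\Omega$ if $u_{\sigma^2}(m_j)\ge1/2$ for every $j$. In that case at least half of the samples from the unconstrained mixture lie in $\Omega$, so reflection is a choice and is not forced by the target.

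\subsection{Convergence in a General Convex Domain}

Let $z_j(\tau)=\int_\Omega e^{-q_j/\tau}\dd x=(2\pi\tau)^{d/2}u_\tau(m_j)$ and $z(\tau)=\sum_jz_j(\tau)$. The \emph{weights} and \emph{overlaps} of the modes at temperature $\tau$ are
\[
p_j(\tau)=\frac{z_j(\tau)}{z(\tau)},\qquad
O_{ij}(\tau)=\frac1{z(\tau)}\int_\Omega\min\big(e^{-q_i/\tau},e^{-q_j/\tau}\big)\,\dd x .
\]
A \emph{$\delta$-route} is a finite sequence of moves in $[\sigma^2,\infty)\times\{1,\dots,M\}$ of the following two kinds:
\begin{itemize}
\item from $(\tau,a)$ to $(\tau',a)$, if $p_a\ge\delta$ on the closed interval between $\tau$ and $\tau'$;
\item from $(\tau,a)$ to $(\tau,b)$, if $O_{ab}(\tau)\ge\delta$.
\end{itemize}
For $i\ne j$, let $\kappa_{ij}>0$ be the supremum of those $\delta$ for which a $\delta$-route joins $(\sigma^2,i)$ to $(\sigma^2,j)$. Define
\[
\cB=1+\max_{i\ne j}\frac{p_i(\sigma^2)\,p_j(\sigma^2)}{\kappa_{ij}},\qquad
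H(\bar\tau)=\max_{\sigma^2\le\tau\le\bar\tau}\ \max_{i,j}\frac{u_\tau(m_i)}{u_\tau(m_j)},\qquad
H=\sup_{\bar\tau}H(\bar\tau).
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:domain} and~\ref{as:mix}, the following hold.
\begin{enumerate}
\item[(a)] $\cB\lesssim1+\Tcold\lesssim\cB$.
\item[(b)] $\Trel\lesssim H(\bar\tau)\,e^{2L^2/\bar\tau}$ for every $\bar\tau\in[\sigma^2,L^2]$. In particular $\Trel\lesssim H$, and $\Trel\lesssim1$ when $\Omega=\R^d$.
\end{enumerate}
The upper bounds are attained by the ladder \eqref{eq:ladder}, with $\bar\tau=L^2$ in part (a).
\end{theorem}

All our lower bounds for the diffusion follow from part (a) through one criterion: a mode loses its weight before it overlaps any other mode.

\begin{lemma}\label{lem:cut}
Suppose that the mixture fits. Suppose also that, for some mode $j$ and some $\tau_*\ge\sigma^2$, we have $p_j(\tau_*)\le\delta$ and $O_{ij}(\tau)\le\delta$ for all $i\ne j$ and all $\tau\in[\sigma^2,\tau_*]$. Then $1+\Tcold\gtrsim1/\delta$.
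\end{lemma}

\subsection{Dependence on the Diameter}

In this subsection $d\ge3$, $\rho\ge\sigma$ and $L=2\rho$. For a unit vector $\theta$, let $U_\theta$ denote the equal-weight mixture with means $m_1=0$ and $m_2=\rho\theta$. For $D\ge2\rho$ put
\[
\Phi=\Big(1-\frac{\rho^2}{D^2}\Big)^{-d/2},\qquad\text{so that}\qquad
\frac{d\rho^2}{2D^2}\le\log\Phi\le\frac{2d\rho^2}{3D^2}.
\]

\begin{theorem}\label{thm:ball}
Let $\Omega=B(0,D/2)$ and assume $\rho+\sigma\sqrt d\le D/2$.
\begin{enumerate}
\item[(a)] Every mixture with means in $B(0,\rho)$ fits and satisfies $\Trel\lesssim\Phi$.
\item[(b)] Every $U_\theta$ satisfies $1+\Tcold\gtrsim\Phi$.
\end{enumerate}
\end{theorem}

When $n$ is polynomial in $d$, the worst-case cost is therefore polynomial exactly when $\rho/D=O(\sqrt{\log d/d})$. For $\rho\ge\sigma\sqrt d$, such a ball is wider by a factor of order $\sqrt{d/\log d}$ than one in which all these mixtures fit.

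\begin{remark}
\citet{Zheng24} state the gap bound $\pi^2/\diam(\Omega)^2$ for convex domains. For a constant potential at unit temperature, this is the inequality of \citet{PW60}. Theorem~\ref{thm:ball}(b) shows that it does not extend to Gaussian mixtures for any scheme of polynomial activity, even after division by a polynomial in $n$.
\end{remark}

Changing the shape of the wall does not remove the effect. Let $\Omega$ be a convex body with $0$ in its interior and gauge $\|x\|_\Omega=\inf\{t>0:x\in t\Omega\}$. With $\theta$ uniform on the unit sphere and $X$ uniform on $\Omega$, define two average radii,
\[
r_\Omega=\big(\E\|\theta\|_\Omega\big)^{-1},\qquad R_\Omega=\big(\E|X|^2\big)^{1/2}\le\diam(\Omega).
\]

\begin{theorem}\label{thm:body}
Assume $\max(\rho,\sigma\sqrt d)\le r_\Omega/4$.
\begin{enumerate}
\item[(a)] Every mixture with means in $B(0,\rho)\cap\frac12\Omega$ fits and satisfies $\Trel\lesssim\exp(128\,d\rho^2/r_\Omega^2)$.
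\item[(b)] At least half of all directions $\theta$ satisfy $\rho\theta\in\frac12\Omega$. For some such direction, $U_\theta$ satisfies
\[
1+\Tcold\gtrsim\exp\Big(\frac{d\rho^2}{8R_\Omega^2}\Big).
\]
\end{enumerate}
\end{theorem}

A body is \emph{isotropic} if $X$ has mean zero and identity covariance, so that $R_\Omega=\sqrt d$. For isotropic bodies, \citet[Corollary~1.7]{BK25}, combined with \citet{Kla23}, gives $r_\Omega\ge c\sqrt d/\log d$ with $c>0$ universal. The two exponents in Theorem~\ref{thm:body} then agree up to a factor $O(\log^2d)$. Taking $\rho=\sigma\sqrt d=r_\Omega/4$ gives the next statement.

\begin{corollary}\label{cor:iso}
For every isotropic convex body in $\R^d$, $d\ge3$, there is a two-mode mixture of size $n=8d^2$ that fits and satisfies $1+\Tcold\gtrsim\exp(cd/\log^2d)$, where $c>0$ is universal.
\end{corollary}

\subsection{Random Modes in a Box}

The slowdown does not require adversarial means. We show this for the box, which is the constraint that \citet{Zheng24} place on network weights. Fix $M\ge2$, $\alpha\in(0,1)$ and $c_0>0$. Put $\varphi_\tau(y)=\log\Prob(|y+\sqrt\tau g|\le1)$ with $g\sim N(0,1)$. For independent standard Brownian bridges $\mathbb B_1,\dots,\mathbb B_M$ on $[0,1]$, define
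\[
\Xi=\sup_{\tau>0}\ \max_{i,j}\int_{-\alpha}^{\alpha}\varphi_\tau'(y)\,
(\mathbb B_j-\mathbb B_i)\Big(\frac{y+\alpha}{2\alpha}\Big)\,\dd y .
\]

\begin{theorem}\label{thm:box}
Let $\Omega=[-1,1]^d$, let the weights be equal, and let the $M$ means be independent and uniform on $[-\alpha,\alpha]^d$. Assume $d^{-c_0}\le\sigma^2\le(1-\alpha)^2/(2\log 4d)$. Then the mixture fits, $0<\Xi<\infty$ almost surely, and as $d\to\infty$ both
\[
\frac{\log(1+\Tcold)}{\sqrt d}\qquad\text{and}\qquad\frac{\log(1+\Trel)}{\sqrt d}
\]
converge in distribution to $\Xi$.
\end{theorem}

\subsection{Discrete-Time Algorithms}

We now allow an arbitrary randomized, adaptive algorithm. It knows $\Omega$, $\rho$, $\sigma$ and a noise level $\zeta\in(0,1]$, but not $\theta$. A query at $x$ returns
\[
U_\theta(x)+\zeta\sigma^2g\qquad\text{and}\qquad\nabla U_\theta(x)+\zeta\sigma G,
\]
where $g$ and $G$ are fresh independent standard Gaussians. The algorithm is \emph{confined} if all its queries lie in $\Omega$. With Gaussian noise as the model of mini-batch error, this class includes r2SGLD, its momentum and even--odd variants, and projected and mirror methods.

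\begin{theorem}\label{thm:query}
Let $d\ge3$, and let $\Omega\subset B(0,D/2)$ be measurable, not necessarily convex. Assume that $4\sigma\le\rho\le D/2$, that $\sigma\sqrt d\le D/2$, and that $U_\theta$ fits for at least half of all directions $\theta$. Suppose that a confined algorithm makes at most $Q$ queries, and that its output is within total variation distance $1/10$ of the target whenever $U_\theta$ fits. Then
\[
Q+1\ \ge\ \frac{\zeta\sigma}{20\rho\sqrt d}\Big(1-\frac{\rho^2}{D^2}\Big)^{-d/2}.
\]
\end{theorem}

The fitting hypothesis holds in the settings of Theorems~\ref{thm:ball} and~\ref{thm:body}. Some noise is necessary, because an exact gradient reveals $\theta$ through an exponentially small term. Any inverse polynomial noise level leaves the exponent unchanged.

\section{Examples}

The following examples are consequences of the theorems. We report no simulations.

\subsection{When Reflection Is Harmless}\label{sec:harmless}

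If $\Omega$ is bounded, then
\begin{equation}\label{eq:fixed}
H\le\frac{\vol B(0,\diam\Omega)}{\vol\Omega},
\end{equation}
as shown in Appendix~\ref{app:ball}. For a fixed convex body, the cost $\Trel$ is therefore polynomial in $1/\sigma$ and $1/w$, wherever the means lie. This is the sense in which the acceleration anticipated by \citet{Zheng24} holds. It is also consistent with the success of their planar simulations.

In any dimension, $H=1$ if the means are images of one another under isometries that preserve $\Omega$. Examples are means of equal norm in a ball, and means related by signed permutations of coordinates in a box.

\subsection{Choosing the Size of the Domain}

In the ball, take $\rho=D/4$ and $\sigma=\rho/\sqrt d$, so that the second mode of $U_\theta$ lies halfway to the wall. Then $\Phi=(16/15)^{d/2}$. For $d=10^4$ and $\zeta=10^{-6}$, Theorem~\ref{thm:query} requires more than $10^{128}$ queries. If the diameter is multiplied by $\sqrt d$, then $\Phi<2$ and the cost of the diffusion is polynomial.

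For the box $[-h,h]^d$ we have $R_\Omega^2=dh^2/3$ and $r_\Omega^2\ge dh^2/(2\log2d)$. In the setting of Theorem~\ref{thm:body}, the worst-case cost lies between $\exp(3\rho^2/8h^2)$ and $(2d)^{256\rho^2/h^2}$, up to polynomial factors. The half-width $h$ should thus be compared with the Euclidean distance between the modes, which can be $\sqrt d$ times the size of their coordinates.

\section{Conclusion and Discussion}

For Gaussian mixtures with covariance $\sigma^2I$ in a convex domain, the optimal cost of reflected replica exchange is determined, up to polynomial factors, by how the wall reweights the modes during heating. Unconstrained replica exchange has polynomial cost on all these mixtures, whereas a tight wall can make the cost exponential. In the worst case the excursions of the hot chains far outside the bulk of the target are necessary, since no confined algorithm with noisy queries can replace them.

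Our upper bounds concern the diffusion. We have not analyzed its discretization, and the polynomial factors are not optimized. The mixtures studied here also have light tails. When the potential is flat at infinity, a hot chain may have no invariant probability measure and some confinement is needed. Our results suggest placing the wall far enough out that the modes merge before the chains feel it.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Continuous Convergence Analysis}

\subsection{Preliminaries}

Let $\nu_{\tau,j}=e^{-q_j/\tau}\mathbf 1_\Omega/z_j(\tau)$ and $\mu_\tau=\sum_jp_j(\tau)\nu_{\tau,j}$. Then $O_{ij}(\tau)=\int\min\big(p_i(\tau)\nu_{\tau,i},\,p_j(\tau)\nu_{\tau,j}\big)$.

We use the inequality of \citet{BL76} in the following form. If $\nu$ is $N(m,\tau I)$ conditioned on a convex set, for any $m\in\R^d$, then
\begin{equation}\label{eq:BL}
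\Var_\nu(h)\le\tau\,\nu(|\nabla h|^2).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $\tau\ge\sigma^2$.
\begin{enumerate}
\item[(i)] We have $w\sum_je^{-q_j/\tau}\le e^{-U/\tau}\le\max_je^{-q_j/\tau}$. Hence $U\ge0$, $wz(\tau)\le Z(\tau)\le z(\tau)$, and $w\mu_\tau\le\pi_\tau\le\mu_\tau/w$.
\item[(ii)] If $\tau\le\tau'\le\tau d/(d-1)$, then $z_j(\tau)\le z_j(\tau')\le2z_j(\tau)$. Hence
\[
\nu_{\tau,j}\le2\nu_{\tau',j},\quad p_j(\tau')\ge\tfrac12p_j(\tau),\quad
O_{ij}(\tau')\ge\tfrac12O_{ij}(\tau),\quad 1\le\frac{Z(\tau')}{Z(\tau)}\le\frac2w .
\]
\item[(iii)] We have $O_{ij}(\tau)\ge\min\big(p_i(\tau),p_j(\tau)\big)/(1+e^{L^2/\tau})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $a_j=e^{-q_j/\sigma^2}$ and $s=\sigma^2/\tau\le1$. By concavity, $\sum_jw_ja_j^s\le(\sum_jw_ja_j)^s\le\max_ja_j^s$.

(ii) The integrand of $z_j$ increases with $\tau$. The set $\Omega-m_j$ is convex and contains $0$, so $u_\tau(m_j)$ is non-increasing in $\tau$. Thus $z_j(\tau')/z_j(\tau)\le(d/(d-1))^{d/2}\le2$. The other claims follow from the definitions and (i).

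(iii) Drop $\tau$ from the subscripts. Let $\Lambda(\xi)=\log\nu_j(e^{\xi\cdot x})$. Its Hessian is the covariance of a Gaussian conditioned on $\Omega$, so it is at most $\tau I$ by \eqref{eq:BL}. For $\xi=(m_i-m_j)/\tau$ we have $\nu_i=e^{\xi\cdot x-\Lambda(\xi)}\nu_j$, and therefore
\[
\int\frac{\nu_i^2}{\nu_j}=e^{\Lambda(2\xi)-2\Lambda(\xi)+\Lambda(0)}\le e^{\tau|\xi|^2}\le e^{L^2/\tau}.
\]
By Cauchy--Schwarz,
\[
1\le\int\min(\nu_i,\nu_j)\int\frac{\nu_i^2}{\min(\nu_i,\nu_j)}\le\big(1+e^{L^2/\tau}\big)\int\min(\nu_i,\nu_j).\qedhere
\]
\end{proof}

\subsection{Upper Bounds in Theorem~\ref{thm:main}}

Use the ladder \eqref{eq:ladder} with $\bar\tau\le L^2$, so that $P\le N\le n$ and $A\le2n^2$. Define an auxiliary temperature $\tau_{P+1}$ by the same formula. Write $\pi_l=\pi_{\tau_l}$, $Z_l=Z(\tau_l)$ and $\nu_{l,j}=\nu_{\tau_l,j}$. For $l\le P$ we have $\tau_{l+1}/\tau_l\le d/(d-1)$, so Lemma~\ref{lem:basic}(ii) applies to consecutive levels.

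The first step reduces the problem to a single tagged replica. Fix $F$, a level $k$, and the colder positions $x_{<k}$. Let $Y_i\sim\pi_i$ be independent. For $k\le l\le P$ put
\[
h_l(y)=\E\,F(x_{<k},Y_{k+1},\dots,Y_l,\ y,\ Y_{l+1},\dots,Y_P).
\]
Here $y$ occupies slot $l$, and each replica that it has passed sits one level colder than its own. In particular, $h_k(y)=\E_\Pi[F\mid x_{<k},x_k=y]$. Let
\[
\cD=\sum_{l=k}^P\tau_l\,\pi_l(|\nabla h_l|^2)+\sum_{l=k}^{P-1}\pi_l\big((h_{l+1}-h_l)^2\big).
\]

\begin{lemma}\label{lem:insert}
The average of $\cD$ over $x_{<k}\sim\pi_1\otimes\dots\otimes\pi_{k-1}$ is at most $8w^{-2}\cE(F)$.
\end{lemma}

\begin{proof}
Let $J_l(x)=\prod_{i=k}^{l-1}\pi_{i+1}(x_i)/\pi_i(x_i)$, and let $\E^{l,y}$ denote expectation under $\Pi$ given $x_{<k}$ and $x_l=y$. Then
\[
h_l(y)=\E^{l,y}\big[J_l(x)F(x)\big],\qquad
h_{l+1}(y)=\E^{l,y}\big[J_l(x)F(x^{l,l+1})\big].
\]
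The inverse temperatures have constant spacing $\Delta=1/(\sigma^2N)$, so $\int\pi_{i+1}^2/\pi_i=Z_iZ_{i+2}/Z_{i+1}^2$. The product over $i$ telescopes:
\[
\E^{l,y}[J_l^2]=\frac{Z_{l+1}}{Z_l}\cdot\frac{Z_k}{Z_{k+1}}\le\frac2w .
\]
Since $J_l$ does not depend on $x_l$, Cauchy--Schwarz gives
\[
|\nabla h_l(y)|^2\le\frac2w\,\E^{l,y}|\nabla_lF|^2 .
\]
Now let $l<P$. Since $U\ge0$, we have $s_{l,l+1}(x)\ge e^{-\Delta U(x_{l+1})}$. Hence
\[
\E^{l,y}\big[J_l^2/s_{l,l+1}\big]\le\frac2w\cdot\frac{Z_{l+2}}{Z_{l+1}}\le\frac4{w^2},
\]
and Cauchy--Schwarz gives
\[
(h_{l+1}(y)-h_l(y))^2\le\frac4{w^2}\,\E^{l,y}\Big[s_{l,l+1}(x)\big(F(x^{l,l+1})-F(x)\big)^2\Big].
\]
Integrate both bounds over $y\sim\pi_l$ and over $x_{<k}$, and sum over $l$.
\end{proof}

The second step follows the tagged replica through the modes. Put $\bar h_{l,j}=\nu_{l,j}(h_l)$. By Lemma~\ref{lem:basic}(i), $p_j(\tau_l)\nu_{l,j}\le\pi_l/w$. Together with \eqref{eq:BL}, this gives
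\begin{equation}\label{eq:local}
p_j(\tau_l)\Var_{\nu_{l,j}}(h_l)\le\cD/w,\qquad
p_j(\tau_l)\,\nu_{l,j}\big((h_{l+1}-h_l)^2\big)\le\cD/w .
\end{equation}
Let $\mathcal G_k(\delta)$ be the graph on $\{k,\dots,P\}\times\{1,\dots,M\}$ with two kinds of edges.
\begin{itemize}
\item Join $(l,j)$ to $(l+1,j)$ if $p_j(\tau_l)\ge\delta$ and $p_j(\tau_{l+1})\ge\delta$. By \eqref{eq:local} and $\nu_{l,j}\le2\nu_{l+1,j}$,
\[
|\bar h_{l,j}-\bar h_{l+1,j}|
\le\|h_l-h_{l+1}\|_{L^2(\nu_{l,j})}+\|h_{l+1}-\bar h_{l+1,j}\|_{L^2(\nu_{l,j})}
\le3\sqrt{\cD/(w\delta)} .
\]
\item Join $(l,i)$ to $(l,j)$ if $O_{ij}(\tau_l)\ge\delta$. Let $\omega$ be the probability density proportional to $\min(p_i(\tau_l)\nu_{l,i},p_j(\tau_l)\nu_{l,j})$. By \eqref{eq:local},
\[
|\bar h_{l,i}-\bar h_{l,j}|
\le\|h_l-\bar h_{l,i}\|_{L^2(\omega)}+\|h_l-\bar h_{l,j}\|_{L^2(\omega)}
\le2\sqrt{\cD/(w\delta)} .
\]
\end{itemize}
Suppose that, for each $i<j$, the vertices $(k,i)$ and $(k,j)$ are connected in $\mathcal G_k(\delta_{ij})$. A simple path has at most $MP$ edges. Using $\pi_k\le\mu_{\tau_k}/w$ and the variance decomposition of a mixture, we obtain
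\begin{align}
\Var_{\pi_k}(h_k)
&\le\frac1w\Big(\sum_jp_j(\tau_k)\Var_{\nu_{k,j}}(h_k)
+\sum_{i<j}p_i(\tau_k)p_j(\tau_k)(\bar h_{k,i}-\bar h_{k,j})^2\Big)\notag\\
&\le\frac{\cD}{w^2}\Big(M+9M^2P^2\sum_{i<j}\frac{p_i(\tau_k)p_j(\tau_k)}{\delta_{ij}}\Big).\label{eq:var}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
At every level, every weight is at least $1/(MH(\bar\tau))$. Since $\tau_P\ge\bar\tau/2$, Lemma~\ref{lem:basic}(iii) shows that every overlap at level $P$ is at least
\[
\delta=\big(2MH(\bar\tau)e^{2L^2/\bar\tau}\big)^{-1}.
\]
So $\mathcal G_k(\delta)$ is connected for every $k$. Revealing the coordinates one at a time writes $\Var_\Pi(F)$ as the sum over $k$ of the averages of $\Var_{\pi_k}(h_k)$ over $x_{<k}$. By \eqref{eq:var} and Lemma~\ref{lem:insert}, $\Var_\Pi(F)\lesssim\cE(F)/\delta$. The special cases follow by taking $\bar\tau=L^2$, and by noting that $u_\tau\equiv1$ when $\Omega=\R^d$.
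\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(a)]
Take $\bar\tau=L^2$ and $k=1$. For $i<j$, let $\delta=\kappa_{ij}/2$ and choose a $\delta$-route from $(\sigma^2,i)$ to $(\sigma^2,j)$.

Any excursion of the route above $\tau_P$ leaves from some $(\tau_P,a)$ and returns to some $(\tau_P,b)$, where $p_a(\tau_P)\ge\delta$ and $p_b(\tau_P)\ge\delta$. By Lemma~\ref{lem:basic}(iii), $O_{ab}(\tau_P)\ge\delta/(1+e^2)\ge\delta/9$. Replace the excursion by a direct move from $a$ to $b$ at $\tau_P$.

Next, round every temperature on the route up to the nearest ladder temperature. By Lemma~\ref{lem:basic}(ii), this reduces weights and overlaps by a factor of at most $2$, and it does not change the moves at $\tau_P$. Thus $(1,i)$ and $(1,j)$ are connected in $\mathcal G_1(\kappa_{ij}/18)$. Since $h_1=\E_\Pi[F\mid x_1]$, \eqref{eq:var} and Lemma~\ref{lem:insert} give $t_{\rm cold}\lesssim\cB$.
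\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(a)]
Fix any scheme. Let the pair $i\ne j$ attain the maximum in the definition of $\cB$, and put $\delta=2\kappa_{ij}$. Let $S(\tau)$ be the set of modes $a$ such that a $\delta$-route, possibly empty, joins $(\sigma^2,i)$ to $(\tau,a)$. Then $i\in S(\sigma^2)$ and $j\notin S(\sigma^2)$. Define
\[
\chi_a=\frac{e^{-q_a/\sigma^2}}{\sum_be^{-q_b/\sigma^2}},\qquad
g_\tau=\sum_{a\in S(\tau)}\chi_a,\qquad
F(x)=\sum_{k=1}^Pg_{\tau_k}(x_k).
\]
Let $q=\min_bq_b$. For $\tau\ge\sigma^2$ we have $\chi_a\le e^{-(q_a-q)/\tau}$ and $e^{-U/\tau}\le e^{-q/\tau}$. So $\chi_ae^{-U/\tau}\le e^{-q_a/\tau}$, and therefore
\begin{equation}\label{eq:chi}
\pi_\tau(\chi_a)\le p_a(\tau)/w,\qquad\pi_\tau(\chi_a\chi_b)\le O_{ab}(\tau)/w .
\end{equation}

\emph{Diffusion terms.} If $a\in S(\tau)$ and $b\notin S(\tau)$, then $O_{ab}(\tau)<\delta$. Hence
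\begin{equation}\label{eq:gg}
\pi_\tau\big(g_\tau(1-g_\tau)\big)\le M^2\delta/w .
\end{equation}
Differentiation gives $\nabla g_\tau=\sigma^{-2}\sum_{a\in S(\tau),\,b\notin S(\tau)}\chi_a\chi_b(m_a-m_b)$. Thus $|\nabla g_\tau|^2\le L^2\sigma^{-4}g_\tau(1-g_\tau)$, and
\[
\tau_k\,\Pi(|\nabla_kF|^2)\le\frac{\tau_k}{\sigma^2}\cdot\frac{L^2M^2\delta}{\sigma^2w}.
\]

\emph{Swap terms.} Fix $k<l$, let $f=g_{\tau_k}-g_{\tau_l}$, and put
\[
\Gamma(x,y)=\min\big(\pi_{\tau_k}(x)\pi_{\tau_l}(y),\ \pi_{\tau_l}(x)\pi_{\tau_k}(y)\big).
\]
The swap changes $F$ by $f(x_l)-f(x_k)$, and $\Gamma$ is symmetric. So the pair $(k,l)$ contributes at most $2r_{kl}\iint\Gamma(x,y)f(x)^2\,\dd x\,\dd y$ to $\cE(F)$. Moreover $f^2\le\sum_a\chi_a$, where the sum is over the modes that lie in exactly one of $S(\tau_k)$ and $S(\tau_l)$.

For each such $a$ there is $\tau\in[\tau_k,\tau_l]$ with $p_a(\tau)<\delta$, since otherwise one move would join $(\tau_k,a)$ to $(\tau_l,a)$. Choose $\lambda\in[0,1]$ and $\tau'$ with
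\[
\frac1\tau=\frac\lambda{\tau_k}+\frac{1-\lambda}{\tau_l},\qquad
\frac1{\tau'}=\frac{1-\lambda}{\tau_k}+\frac\lambda{\tau_l}.
\]
A minimum is at most a weighted geometric mean, and H\"older's inequality gives $Z(\tau)Z(\tau')\le Z(\tau_k)Z(\tau_l)$. Hence
\[
\Gamma(x,y)\le\frac{e^{-U(x)/\tau-U(y)/\tau'}}{Z(\tau_k)Z(\tau_l)}\le\pi_\tau(x)\pi_{\tau'}(y)\qquad(x,y\in\Omega).
\]
By \eqref{eq:chi}, $\iint\Gamma(x,y)\chi_a(x)\,\dd x\,\dd y\le\delta/w$. So the pair contributes at most $2r_{kl}M\delta/w$. Adding all terms gives
\[
\cE(F)\le A\,\frac{L^2M^2\delta}{\sigma^2w}.
\]

\emph{Variance.} Write $\pi$, $g$ and $p_a$ for these objects at $\tau=\sigma^2$. Then $\E_\Pi[F\mid x_1]$ equals $g(x_1)$ plus a constant, and $\pi(\chi_a)\ge w\mu_{\sigma^2}(\chi_a)=wp_a$. By \eqref{eq:gg},
\[
\Var_\pi(g)=\pi(g)\,\pi(1-g)-\pi\big(g(1-g)\big)\ge w^2p_ip_j-M^2\delta/w .
\]
If $M^2\delta/w>w^2p_ip_j/2$, then $\cB\lesssim1$ and there is nothing to prove. Otherwise
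\[
A\,t_{\rm cold}\ge\frac{w^3\sigma^2}{2L^2M^2}\cdot\frac{p_ip_j}{\delta}\gtrsim\cB-1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Let $\delta'>\delta$. A $\delta'$-route that starts at $(\sigma^2,j)$ cannot pass $\tau_*$ in mode $j$, and it cannot change mode at a temperature in $[\sigma^2,\tau_*]$. So $\kappa_{ij}\le\delta$ for every $i\ne j$. Since the mixture fits, every $p_a(\sigma^2)$ is at least $1/(2M)$. Thus $\cB\ge1/(4M^2\delta)$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

\section{Geometric Estimates}

We first put Lemma~\ref{lem:cut} in a convenient form for $U_\theta$. Here $q_1-q_2=\rho\,\theta\cdot x-\rho^2/2$. Given $\tau_*\ge\sigma^2$, define
\[
K_\theta(\tau)=\int\exp\Big(\frac{\rho\,\theta\cdot x-\rho^2/2}{\tau_*}\Big)\,\nu_{\tau,1}(x)\,\dd x .
\]
The density $\nu_{\tau,1}$ does not depend on $\theta$. We have $p_2(\tau_*)\le z_2(\tau_*)/z_1(\tau_*)=K_\theta(\tau_*)$. Also,
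\begin{equation}\label{eq:min}
\min(1,e^{v/\tau})\le e^{v/\tau_*}\qquad(v\in\R,\ \tau\le\tau_*),
\end{equation}
so $O_{12}(\tau)\le K_\theta(\tau)$ for $\tau\le\tau_*$. Consequently, if both means lie in $\Omega$ and $U_\theta$ fits, then
\begin{equation}\label{eq:chernoff}
1+\Tcold\gtrsim\Big(\sup_{\sigma^2\le\tau\le\tau_*}K_\theta(\tau)\Big)^{-1}.
\end{equation}

\subsection{The Ball}\label{app:ball}

Write $R=D/2$ and $\varepsilon=\rho/D\le1/2$. The symbol $\E_\theta$ denotes the average over the unit sphere.

\begin{lemma}\label{lem:sphere}
Let $d\ge3$ and $\tau_*=2R^2(1-\varepsilon^2)/(d-2)$. Then $\tau_*\ge R^2/d$, and for all $|x|\le R$,
\[
\E_\theta\exp\Big(\frac{\rho\,\theta\cdot x-\rho^2/2}{\tau_*}\Big)\le\frac{2\sqrt d}{\Phi}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $\varepsilon\le1/2$. The expectation increases with $|x|$, so take $|x|=R$. It then equals $\E e^{\lambda(\theta_1-\varepsilon)}$, where $\lambda=\rho R/\tau_*=(d-2)\varepsilon/(1-\varepsilon^2)$.

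The density of $\theta_1$ is $c_d(1-t^2)^{(d-3)/2}$, with $c_d\le\sqrt{d/(2\pi)}$. The concave function $\frac{d-2}2\log(1-t^2)$ has slope $-\lambda$ at $t=\varepsilon$. Therefore
\[
(1-t^2)^{(d-2)/2}e^{\lambda(t-\varepsilon)}\le(1-\varepsilon^2)^{(d-2)/2}\le\frac4{3\Phi}.
\]
Since $\int_{-1}^1(1-t^2)^{-1/2}\dd t=\pi$, the expectation is at most $4\pi c_d/(3\Phi)\le2\sqrt d/\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball} and of \eqref{eq:fixed}]
The mixtures fit because $\Prob(|G|\le\sqrt d)\ge1/2$.

For (b), take $\tau_*$ from Lemma~\ref{lem:sphere}, and note that $\tau_*\ge R^2/d\ge\sigma^2$. The density $\nu_{\tau,1}$ is rotation invariant and supported in $B(0,R)$. So $K_\theta(\tau)\le2\sqrt d/\Phi$ for all $\tau$ and $\theta$, and \eqref{eq:chernoff} applies.

For (a), we first bound $H$ in any bounded convex $\Omega$. Fix $s_0>0$ with $\vol\Omega\le\vol B(0,s_0)$, and suppose that
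\[
\vol\big(\Omega\cap B(m_j,s_0)\big)\ge\gamma\vol B(0,s_0)\qquad\text{for all }j .
\]
For $s\le s_0$, the homothety with center $m_j$ and ratio $s/s_0$ maps $\Omega\cap B(m_j,s_0)$ into $\Omega\cap B(m_j,s)$. Hence, for all $s>0$,
\[
\gamma\vol B(0,s\wedge s_0)\le\vol\big(\Omega\cap B(m_j,s)\big)\le\vol B(0,s\wedge s_0).
\]
Since
\[
z_j(\tau)=\int_0^\infty\vol\big(\Omega\cap B(m_j,s)\big)\,\frac s\tau\,e^{-s^2/2\tau}\,\dd s,
\]
it follows that $H\le1/\gamma$. The choice $s_0=\diam\Omega$ proves \eqref{eq:fixed}.

For the ball, take $s_0=R$. When $|m_j|\le\rho$, the lens $\Omega\cap B(m_j,R)$ contains a double cone with base radius $R\sqrt{1-\varepsilon^2}$ and two heights equal to $R(1-\varepsilon)$. The volume of the unit ball of $\R^d$ is at most twice that of the unit ball of $\R^{d-1}$. So we may take
\[
\gamma=\frac{(1-\varepsilon)(1-\varepsilon^2)^{(d-1)/2}}d\ge\frac1{2d\,\Phi}.
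\]
Thus $H\le2d\,\Phi$, and Theorem~\ref{thm:main}(b) completes the proof.
\end{proof}

\subsection{General Convex Bodies}

\begin{proof}[Proof of Theorem~\ref{thm:body}]
(a) We have $\E\|G\|_\Omega\le\sqrt d/r_\Omega$. For $m\in\frac12\Omega$ and $\tau\le r_\Omega^2/(16d)$, convexity and Markov's inequality give
\[
u_\tau(m)\ge\Prob\big(\|\sqrt\tau G\|_\Omega\le\tfrac12\big)\ge\tfrac12 .
\]
So the mixture fits, and $H(\bar\tau)\le2$ for $\bar\tau=\min(r_\Omega^2/(16d),4\rho^2)\ge\sigma^2$. Now apply Theorem~\ref{thm:main}(b).

(b) Since $\E\|\rho\theta\|_\Omega\le1/4$, the first claim follows from Markov's inequality. Polar coordinates and Jensen's inequality give
\[
R_\Omega^2=\frac d{d+2}\cdot\frac{\E\|\theta\|_\Omega^{-d-2}}{\E\|\theta\|_\Omega^{-d}}
\ge\frac d{d+2}\big(\E\|\theta\|_\Omega^{-d}\big)^{2/d}\ge\frac{r_\Omega^2}2 .
\]
Put $\tau_*=2R_\Omega^2/d$. Then $\tau_*\ge\max(\sigma^2,\rho^2/d)$, and the claimed bound is $e^{\rho^2/(4\tau_*)}$. It is trivial if $\tau_*>\rho^2$, so assume $\tau_*\le\rho^2$.

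The function $\psi(\beta)=\log\int_\Omega e^{-\beta|x|^2/2}\dd x$ is convex, so $\psi'\ge\psi'(0)=-R_\Omega^2/2$ on $[0,\infty)$. Let $\tau\le\tau_*$ and $s=\rho^2/(d\tau_*^2)$, and note that $s\le1/\tau$. The standard bound $\E_\theta e^{v\cdot\theta}\le e^{|v|^2/(2d)}$ gives
\[
\log\E_\theta K_\theta(\tau)
\le-\frac{\rho^2}{2\tau_*}+\psi\Big(\frac1\tau-s\Big)-\psi\Big(\frac1\tau\Big)
\le-\frac{\rho^2}{2\tau_*}+\frac{sR_\Omega^2}2=-\frac{\rho^2}{4\tau_*}.
\]
The grid $\{\tau_*(1-1/d)^k:k\ge0\}$ has at most $1+d\log(\rho^2/\sigma^2)\le n$ points in $[\sigma^2,\tau_*]$. By Lemma~\ref{lem:basic}(ii), $K_\theta(\tau)\le2K_\theta(\tau')$, where $\tau'$ is the smallest grid point with $\tau'\ge\tau$. Therefore
\[
\E_\theta\sup_{\sigma^2\le\tau\le\tau_*}K_\theta(\tau)\le2n\,e^{-\rho^2/(4\tau_*)}.
\]
For at least two thirds of all directions, the supremum is at most $6n\,e^{-\rho^2/(4\tau_*)}$. One of these directions also satisfies $\rho\theta\in\frac12\Omega$. The corresponding $U_\theta$ fits by (a), and \eqref{eq:chernoff} applies.
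\end{proof}

\subsection{Random Modes in a Box}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
Each component has mass at most $2d\,e^{-(1-\alpha)^2/(2\sigma^2)}\le1/2$ outside $\Omega$, so the mixture fits. Take $L=2\sqrt d$. Then $\log n=O(\log d)$.

\emph{Step 1: the limit law of $H$.} Let $b_\tau(y)$ be the mean of $N(y,\tau)$ conditioned on $[-1,1]$. Differentiation gives
\[
\varphi_\tau'(y)=\frac{b_\tau(y)-y}\tau
=\frac{e^{-(1+y)^2/2\tau}-e^{-(1-y)^2/2\tau}}{\sqrt{2\pi\tau}\,e^{\varphi_\tau(y)}} .
\]
So $\sup_{|y|\le\alpha}|\varphi'_\tau(y)|$ is at most $2/\tau$ and tends to zero as $\tau\to0$. In particular it is bounded in $\tau$.

Let $\widehat F_j$ be the empirical distribution function of the $d$ coordinates of $m_j$. Since $\log u_\tau(m_j)=\sum_{k=1}^d\varphi_\tau(m_{j,k})$, integration by parts gives
\begin{equation}\label{eq:emp}
\frac1{\sqrt d}\log\frac{u_\tau(m_i)}{u_\tau(m_j)}
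=\int_{-\alpha}^\alpha\varphi_\tau'(y)\,\sqrt d\,\big(\widehat F_j-\widehat F_i\big)(y)\,\dd y .
\end{equation}
The supremum of the right side over $\tau>0$ and $i,j$ is a Lipschitz function of the $M$ independent empirical processes in the uniform norm. By Donsker's theorem it converges in distribution to $\Xi$, and $\Xi<\infty$. Since $\sigma\to0$, the range $\tau<\sigma^2$ contributes $o_\Prob(1)$. Thus $\log H/\sqrt d$ converges in distribution to $\Xi$.

Taking $\tau=1$ bounds $\Xi$ below by the absolute value of a Gaussian variable. That variable is non-degenerate because $\varphi_1$ is not constant on $[-\alpha,\alpha]$. So $\Xi>0$ almost surely.

Finally, for any fixed $\tau_0\ge1$, \eqref{eq:emp} gives
\begin{equation}\label{eq:tail}
0\le\frac{\log H-\log H(\tau_0)}{\sqrt d}
\le\frac4{\tau_0}\max_{i,j}\sqrt d\,\|\widehat F_j-\widehat F_i\|_\infty ,
\end{equation}
and the maximum on the right is tight.

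\emph{Step 2: the modes stay separated up to temperature $\tau_0$.} For $i\ne j$,
\[
O_{ij}(\tau)\le\nu_{\tau,j}(q_i\le q_j)+\nu_{\tau,i}(q_j\le q_i).
\]
Under the product measure $\nu_{\tau,j}$, the variable $q_i-q_j$ is a sum of $d$ independent terms, each with range at most $4$. Its mean is
\[
\sum_{k=1}^d\Big(b_\tau(m_{j,k})(m_{j,k}-m_{i,k})+\tfrac12(m_{i,k}^2-m_{j,k}^2)\Big).
\]
With $b_0(y)=y$, the function $b$ is continuous on $[0,\tau_0]\times[-\alpha,\alpha]$. By the uniform law of large numbers, the displayed sum divided by $d$ converges in probability, uniformly in $\tau\in[0,\tau_0]$, to $\E[\xi\,b_\tau(\xi)]$, where $\xi$ is uniform on $[-\alpha,\alpha]$.

Each $b_\tau$ is odd and strictly increasing; for $\tau>0$ its derivative is the conditional variance divided by $\tau$. So the limit is positive and, by continuity, bounded away from zero on $[0,\tau_0]$. Hoeffding's inequality now gives a constant $c=c(\alpha,\tau_0)>0$ such that, with probability tending to one,
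\[
O_{ij}(\tau)\le2e^{-cd}\qquad\text{for all }i\ne j\text{ and all }\tau\in[\sigma^2,\tau_0].
\]

\emph{Step 3: conclusion.} By the definition of $H(\tau_0)$, there are $j$ and $\tau_*\in[\sigma^2,\tau_0]$ with $p_j(\tau_*)\le1/H(\tau_0)$. By Step 1, $2e^{-cd}\le1/H(\tau_0)$ with probability tending to one. Lemma~\ref{lem:cut} and Theorem~\ref{thm:main}(b) then give, with probability tending to one,
\[
\log H(\tau_0)-O(\log d)\le\log(1+\Tcold)\le\log(1+\Trel)\le\log H+O(\log d).
\]
Divide by $\sqrt d$ and use \eqref{eq:tail}, letting first $d\to\infty$ and then $\tau_0\to\infty$. Both normalized costs differ from $\log H/\sqrt d$ by $o_\Prob(1)$, which proves the theorem.
\end{proof}

\section{Discrete-Time Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Put $y_\theta(x)=(\rho\,\theta\cdot x-\rho^2/2)/\sigma^2$. The temperature $\tau_*$ of Lemma~\ref{lem:sphere} is at least $\sigma^2$. So that lemma and \eqref{eq:min} give
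\begin{equation}\label{eq:hide}
\E_\theta\min\big(1,e^{y_\theta(x)}\big)\le\eta:=\frac{2\sqrt d}\Phi\qquad\text{for every }x\in\Omega .
\end{equation}
Compare $U_\theta$ with the one-mode potential $U_\circ(x)=|x|^2/2+\sigma^2\log2$. We have
\[
U_\theta-U_\circ=-\sigma^2\log(1+e^{y_\theta}),\qquad
\nabla U_\theta-\nabla U_\circ=-\rho\theta\,\frac{e^{y_\theta}}{1+e^{y_\theta}} .
\]
In units of the noise, the means of the two answers at $x$ differ by a vector of length at most $(1+\rho/\sigma)e^{y_\theta(x)}/\zeta$. The total variation distance between $N(v,I)$ and $N(v',I)$ is at most $\min(1,|v-v'|/2)$. So the distance between the two answers is at most
\[
\frac\rho{\zeta\sigma}\min\big(1,e^{y_\theta(x)}\big).
\]

Run the algorithm on $U_\theta$ and on $U_\circ$ with the same internal randomness, and couple the answers maximally for as long as the two runs agree. The run on $U_\circ$ is also confined and makes at most $Q$ queries, because the Gaussian answers have mutually absolutely continuous laws. The probability that the runs ever differ is at most the expected sum of the last display over the queries of the run on $U_\circ$. The law of those queries does not depend on $\theta$. By \eqref{eq:hide}, the average of this probability over $\theta$ is at most $Q\eta\rho/(\zeta\sigma)$.

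Let $A_\theta=\{x\in\Omega:y_\theta(x)\ge0\}$. Again by \eqref{eq:hide}, the output of the run on $U_\circ$ lies in $A_\theta$ with average probability at most $\eta$. Hence the output $X$ of the run on $U_\theta$ satisfies
\begin{equation}\label{eq:out}
\E_\theta\,\Prob(X\in A_\theta)\le(Q+1)\,\frac{\eta\rho}{\zeta\sigma}.
\end{equation}

Now suppose that $U_\theta$ fits, and write $u=u_{\sigma^2}(\rho\theta)\ge1/2$. Since $\rho\ge4\sigma$, the Gaussian $N(\rho\theta,\sigma^2I)$ gives mass at most $\Prob(g\ge2)\le1/40$ to $\{y_\theta<0\}$. The target therefore gives $A_\theta$ mass at least $(u-1/40)/(1+u)>3/10$, and so $\Prob(X\in A_\theta)\ge1/5$. This holds for at least half of all directions, so the left side of \eqref{eq:out} is at least $1/10$. Rearranging gives $Q+1\ge\zeta\sigma\Phi/(20\rho\sqrt d)$.
\end{proof}

\end{document}
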